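# On ℓ∞ Bounds for Locally Separable Convex Losses, Without a Fixed Point Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Niculescu-Mizil and Ravikumar bounded the $\ell_\infty$ error of the unique minimizer of a convex, locally separable loss whose Hessian is invertible and whose gradient is small at the target parameter. Their proof rests on Brouwer's fixed point theorem. We prove the same bound, with the same constants, by minimizing the loss over a cube and computing one directional derivative. The argument also gives their error and support guarantees for $\ell_1$-regularized estimators, under the irrepresentability, uniqueness, gradient and remainder conditions used in their proof. Two examples show that the constant in the first bound is sharp, and that the remainder condition in the support guarantee cannot be omitted.

## 1 Introduction

Consider estimating a parameter $\theta^*\in\mathbb R^p$ by minimizing a smooth convex empirical loss $\mathcal L_n$. When the loss is quadratic with invertible Hessian, the error is exactly $-\nabla^2\mathcal L_n(\theta^*)^{-1}\nabla\mathcal L_n(\theta^*)$, and an $\ell_\infty$ bound is immediate. Prasad, Niculescu-Mizil and Ravikumar [5] showed that this bound survives, up to a factor of two, if the gradient at $\theta^*$ is small and the loss is *locally separable*. Local separability is an $\ell_\infty$ bound on the Taylor remainder of the gradient. This theorem and its $\ell_1$-regularized version underlie their comparison of generative and discriminative models.

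Their proof shows that a Newton map sends a cube around $\theta^*$ into itself. It then obtains a fixed point from Brouwer's theorem and identifies that point with the estimator.

We instead take a point that minimizes the loss over the cube. The Newton step from this point stays in the cube, so it cannot be a descent direction. But a Newton step with a positive definite matrix is a descent direction unless the gradient vanishes. The point is therefore a global minimizer. The only existence theorem needed is that a continuous function attains its minimum on a compact set.

**Related Work.** The Brouwer argument of [5] follows the analysis of the graphical lasso by Ravikumar, Wainwright, Raskutti and Yu [6]. Other deterministic analyses have different hypotheses or conclusions. Kuchibhotla [1] uses Banach's fixed point theorem, which requires control of the variation of the Hessian. Local separability bounds only the values of the remainder, and the Newton map need not be a strict contraction (Appendix D). Li et al. [2] prove support recovery under a condition on third derivatives, with a Euclidean error bound that grows as the square root of the sparsity. Spokoiny [7] obtains sup-norm expansions under a restriction on the off-diagonal part of the Hessian.

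The principle that an invariance condition turns a constrained minimizer into an unconstrained critical point is known in nonlinear analysis. It appears as the Schauder condition of Sun [8]; see also Marano and Mosconi [3]. The closest formulation is Moameni's variational principle [4], and our descent step is a finite-dimensional instance of its idea. Our contribution is to use this idea in place of Brouwer's theorem for the bounds of [5], including the nonsmooth case. The estimate outside the support in Appendix B is the primal-dual witness calculation of Wainwright [9], as in [5, 6]. The proofs below invoke no result from these papers.

## 2 Background and Setup

Throughout, $\mathcal L_n$ is convex and twice differentiable on an open convex set $\Omega\subseteq\mathbb R^p$ containing $\theta^*$. All statements are deterministic. We write $\mathcal B_\infty(r)=\{\Delta:\|\Delta\|_\infty\le r\}$, and $|||A|||_\infty$ for the $\ell_\infty$ operator norm of a matrix $A$.

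Let $g=\nabla\mathcal L_n(\theta^*)$ and $H=\nabla^2\mathcal L_n(\theta^*)$, and define the remainder $R$ by

$$\nabla\mathcal L_n(\theta^*+\Delta)=g+H\Delta+R(\Delta).\tag{1}$$

By convexity, $H$ is positive semidefinite. Hence $H$, or any principal submatrix of it, is positive definite whenever it is invertible.

**Definition 1 (Local separability [5]).** Let $\alpha>1$ and $\beta,\gamma\in(0,\infty]$. The loss is *$(\alpha,\beta,\gamma)$ locally separable* around $\theta^*$ if every $\Delta\in\mathcal B_\infty(\gamma)$ satisfies $\theta^*+\Delta\in\Omega$ and

$$\|R(\Delta)\|_\infty\le\frac1\beta\|\Delta\|_\infty^\alpha .$$

It is locally separable *restricted to a subspace* $\mathcal M$ if this holds for all $\Delta\in\mathcal B_\infty(\gamma)\cap\mathcal M$.

For $\kappa>0$, the smallness threshold of [5] is

$$\tau(\kappa)=\min\left\{\frac{\gamma}{2\kappa},\ \left(\frac1{2\kappa}\right)^{\frac{\alpha}{\alpha-1}}\beta^{\frac1{\alpha-1}}\right\}.$$

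If $0\le\varepsilon\le\tau(\kappa)$, then $2\kappa\varepsilon\le\gamma$ and $(2\kappa\varepsilon)^\alpha/\beta\le\varepsilon$. Local separability therefore gives

$$\|R(\Delta)\|_\infty\le\varepsilon\qquad\text{for all }\Delta\in\mathcal B_\infty(2\kappa\varepsilon),\tag{2}$$

with $\Delta$ confined to $\mathcal M$ in the restricted case.

## 3 The Unregularized Estimator

The first result is Theorem 1 of [5].

**Theorem 1.** *Let the convex loss $\mathcal L_n$ be $(\alpha,\beta,\gamma)$ locally separable around $\theta^*$. Suppose that $H$ is invertible, put $\kappa=|||H^{-1}|||_\infty$, and assume $\|g\|_\infty\le\tau(\kappa)$. Then $\mathcal L_n$ has a global minimizer $\hat\theta$ with*

$$\|\hat\theta-\theta^*\|_\infty\le2\kappa\|\nabla\mathcal L_n(\theta^*)\|_\infty.\tag{3}$$

*In particular, when the minimizer is unique, as it is taken to be in [5], it satisfies (3).*

Uniqueness matters only at the endpoint of the hypothesis.

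**Corollary 1.** *Under the hypotheses of Theorem 1, if $\|g\|_\infty<\tau(\kappa)$, then every minimizer of $\mathcal L_n$ satisfies (3).*

**Proposition 1.** *There is a loss satisfying the hypotheses of Theorem 1, with $\|g\|_\infty=\tau(\kappa)$, for which one minimizer attains equality in (3) and infinitely many others exist, all violating (3). In particular, the constant $2$ cannot be lowered.*

## 4 The ℓ₁-Regularized Estimator

Let $S\neq\emptyset$ be the support of $\theta^*$, and let $\mathcal M(S)=\{\theta:\theta_{S^c}=0\}$. For $\lambda_n>0$, put

$$f(\theta)=\mathcal L_n(\theta)+\lambda_n\|\theta\|_1 .$$

The *full problem* minimizes $f$ over $\Omega$. The *restricted problem* minimizes $f$ over $\Omega\cap\mathcal M(S)$. We state Theorem 2 of [5] with the hypotheses used in Appendix B of that paper.

**Assumption 1 (Restricted separability).** The loss is $(\alpha,\beta,\gamma)$ locally separable around $\theta^*$, restricted to $\mathcal M(S)$. The matrix $H_{SS}$ is invertible, and now $\kappa=|||H_{SS}^{-1}|||_\infty$.

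**Assumption 2 (Uniqueness).** The restricted problem has at most one solution.

**Assumption 3 (Irrepresentability).** $|||H_{S^cS}H_{SS}^{-1}|||_\infty\le1-\psi$ for some $\psi\in(0,1]$.

**Theorem 2.** *Let the convex loss $\mathcal L_n$ satisfy Assumptions 1 and 2, and suppose that $\|g\|_\infty+\lambda_n\le\tau(\kappa)$.*

*(a) The restricted problem has a solution $\tilde\theta$, and*

$$\|\tilde\theta-\theta^*\|_\infty\le r:=2\kappa\big(\|\nabla\mathcal L_n(\theta^*)\|_\infty+\lambda_n\big).\tag{4}$$

*(b) Suppose in addition that Assumption 3 holds and that*

$$\max\big\{\|g\|_\infty,\ \|R(\tilde\theta-\theta^*)\|_\infty\big\}\le\psi\lambda_n/8.\tag{5}$$

*Then the full problem has the unique solution $\hat\theta_{\lambda_n}=\tilde\theta$. Thus $\hat\theta_{\lambda_n}$ is supported in $S$ and satisfies (4).*

Condition (5) is the one used in the proof of Lemma 8 of [5]. By part (a), its remainder bound holds whenever $r^\alpha/\beta\le\psi\lambda_n/8$. That bound does not follow from the other hypotheses, and it cannot be left out.

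**Proposition 2.** *There are a smooth convex loss on $\mathbb R^2$ and a value $\lambda_n>0$ satisfying Assumptions 1–3, $g=0$ and $\lambda_n\le\tau(\kappa)$, for which the full problem has a solution but none supported in $S$.*

## References

[1] A. K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

[2] Y.-H. Li, J. Scarlett, P. Ravikumar and V. Cevher. Sparsistency of $\ell_1$-regularized M-estimators. In *AISTATS*, 2015. arXiv:1410.7605.

[3] S. A. Marano and S. J. N. Mosconi. Critical points on closed convex sets vs. critical points and applications. *Journal of Convex Analysis*, 2015.

[4] A. Moameni. A variational principle for problems with a hint of convexity. arXiv:1705.08348, 2017.

[5] A. Prasad, A. Niculescu-Mizil and P. Ravikumar. On separability of loss functions, and revisiting discriminative vs generative models. In *Advances in Neural Information Processing Systems 30*, 2017, with supplementary appendices.

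[6] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

[7] V. Spokoiny. Marginal minimization and sup-norm expansions in perturbed optimization. arXiv:2505.02562, 2025.

[8] J. Sun. The Schauder condition in the critical point theory. *Kexue Tongbao*, 31, 1986.

[9] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

## A Proof of Theorem 1

*Proof.* Put $r=2\kappa\|g\|_\infty$. Let $\Delta$ minimize $\mathcal L_n(\theta^*+\cdot)$ over the compact cube $\mathcal B_\infty(r)$, and let $v=\nabla\mathcal L_n(\theta^*+\Delta)$. By (1), and by (2) with $\varepsilon=\|g\|_\infty$,

$$\|\Delta-H^{-1}v\|_\infty=\|H^{-1}(g+R(\Delta))\|_\infty\le2\kappa\|g\|_\infty=r .$$

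The segment from $\Delta$ to $\Delta-H^{-1}v$ thus lies in the cube. By minimality, the derivative of the loss along this segment is nonnegative at $\Delta$:

$$-v^\top H^{-1}v\ge0 .$$

Since $H^{-1}$ is positive definite, $v=0$. By convexity, $\hat\theta=\theta^*+\Delta$ is a global minimizer, and $\|\hat\theta-\theta^*\|_\infty\le r$. $\square$

## B Proof of Theorem 2

*Proof.* The argument has three parts.

- The reasoning of Appendix A, with a subgradient in place of the gradient, gives a point of the cube that is stationary in the coordinates of $S$.
- One convexity inequality compares this point with every other point, which proves (a).
- Irrepresentability makes the inequality strict outside $\mathcal M(S)$, which proves (b).

**Step 1.** Let $\Delta$ minimize $f(\theta^*+\cdot)$ over $\mathcal B_\infty(r)\cap\mathcal M(S)$. Put $\bar\theta=\theta^*+\Delta$ and $w=g+R(\Delta)$.

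For $j\in S$, the left and right partial derivatives of $f$ at $\bar\theta$ are the endpoints of the interval

$$\big\{\partial_j\mathcal L_n(\bar\theta)+\lambda_nz_j\ :\ |z_j|\le1,\ z_j\bar\theta_j=|\bar\theta_j|\big\}.$$

Let $v_j$ be the point of this interval nearest to zero, and let $z_j$ be the corresponding coefficient. This defines $v,z\in\mathbb R^S$.

If $v_j>0$, a small decrease of $\bar\theta_j$ lowers $f$, so minimality forces $\Delta_j=-r$. Likewise, $v_j<0$ forces $\Delta_j=r$. Hence $v^\top(u-\Delta_S)\ge0$ for every $u\in[-r,r]^S$. Take

$$u=\Delta_S-H_{SS}^{-1}v=-H_{SS}^{-1}(w_S+\lambda_nz),\tag{6}$$

where the second equality follows from (1) and $\Delta_{S^c}=0$. By (2) with $\varepsilon=\|g\|_\infty+\lambda_n$,

$$\|u\|_\infty\le\kappa(\|g\|_\infty+\varepsilon+\lambda_n)=r.$$

Therefore $-v^\top H_{SS}^{-1}v\ge0$, and so $v=0$. That is, $[\nabla\mathcal L_n(\bar\theta)]_S=-\lambda_nz$.

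**Step 2.** Let $q=[\nabla\mathcal L_n(\bar\theta)]_{S^c}$. For every $\theta\in\Omega$, convexity gives

$$\mathcal L_n(\theta)-\mathcal L_n(\bar\theta)\ge-\lambda_nz^\top(\theta_S-\bar\theta_S)+q^\top\theta_{S^c}.$$

Since $z^\top\bar\theta_S=\|\bar\theta\|_1$ and $z^\top\theta_S\le\|\theta_S\|_1$, it follows that

$$f(\theta)-f(\bar\theta)\ge(\lambda_n-\|q\|_\infty)\,\|\theta_{S^c}\|_1.\tag{7}$$

The right side vanishes on $\mathcal M(S)$, so $\bar\theta$ solves the restricted problem. By Assumption 2 it is the only solution $\tilde\theta$. This proves (a).

**Step 3.** By (1), and by (6) with $v=0$,

$$q=w_{S^c}-H_{S^cS}H_{SS}^{-1}(w_S+\lambda_nz).$$

Condition (5) gives $\|w\|_\infty\le\psi\lambda_n/4$. With Assumption 3,

$$\|q\|_\infty\le(2-\psi)\|w\|_\infty+(1-\psi)\lambda_n\le(1-\psi/2)\lambda_n<\lambda_n .$$

Now (7) shows that $f(\theta)>f(\tilde\theta)$ whenever $\theta\notin\mathcal M(S)$. Together with Step 2, this proves (b). $\square$

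## C Proof of Corollary 1

*Proof.* The minimizers form a convex set, and by Theorem 1 one of them satisfies (3). Suppose another violates (3). The segment between them then contains a minimizer $\theta^*+\Delta$ with $\|\Delta\|_\infty=2\kappa\varepsilon$, for some $\varepsilon$ with $\|g\|_\infty<\varepsilon\le\tau(\kappa)$. The gradient vanishes there, so (1) and (2) give

$$2\kappa\varepsilon=\|H^{-1}(g+R(\Delta))\|_\infty\le\kappa(\|g\|_\infty+\varepsilon)<2\kappa\varepsilon,$$

a contradiction. $\square$

## D Proof of Proposition 1

*Proof.* Take $p=1$, $\theta^*=0$ and $\mathcal L_n(\theta)=\frac16\max\{1-\theta,0\}^3$. This loss is convex and $C^2$, with $g=-\frac12$ and $H=\kappa=1$. Its remainder is $-\Delta^2/2$ for $\Delta\le1$, and $\frac12-\Delta$ for $\Delta\ge1$. In both cases $|R(\Delta)|\le\Delta^2/2$.

The loss is therefore $(2,2,\infty)$ locally separable, and $\tau(\kappa)=\frac12=|g|$. The right side of (3) equals $1$, while the set of minimizers is $[1,\infty)$. $\square$

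In this example the Newton map $\Delta\mapsto\Delta-H^{-1}\nabla\mathcal L_n(\theta^*+\Delta)$ equals $(1+\Delta^2)/2$ on the cube $[-1,1]$. It is not a strict contraction there.

## E Proof of Proposition 2

*Proof.* Take $\theta^*=(1,0)$, so that $S=\{1\}$. With $c=1.9$, define the smooth, strictly convex loss

$$\mathcal L_n\big(\theta^*+(x,y)\big)=\tfrac12x^2+e^{-(x+cy)}+(x+cy).$$

Then $g=0$, $H_{11}=2$ and $H_{21}=c$. Thus $\kappa=\frac12$, and Assumption 3 holds with $\psi=0.05$. Assumption 2 follows from strict convexity. For $|x|\le1$,

$$\|R(x,0)\|_\infty=c\,|e^{-x}-1+x|\le c(e-2)x^2\le\tfrac32x^2 .$$

So Assumption 1 holds with $(\alpha,\beta,\gamma)=(2,\frac23,1)$, and $\tau(\kappa)=\frac23$.

Choose $\lambda_n=e^{1/4}-\frac34$, so that $0<\lambda_n<0.535<\tau(\kappa)$. At $\tilde\theta=(\frac34,0)$ we have $\partial_1\mathcal L_n(\tilde\theta)=-\lambda_n$, so $\tilde\theta$ is the restricted solution. However,

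$$-\partial_2\mathcal L_n(\tilde\theta)=c\,(e^{1/4}-1)>0.539>\lambda_n .$$

A small increase of the second coordinate therefore lowers $f$ below its minimum over $\mathcal M(S)$. The full problem has a solution because $f$ is continuous and $f(\theta)\ge\lambda_n\|\theta\|_1$, but no solution lies in $\mathcal M(S)$. $\square$
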